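# BOUNDEDNESS DOES NOT BREAK THE $M^2$ BARRIER IN CORRELATION-AWARE SUPPORT DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlation-aware detectors can find the support of up to $D=M(M+1)/2$ bounded uncorrelated sources from $M$ sensors. For bounded *independent* sources there is no such limit. This paper asks whether any detector can exploit boundedness to go past $D$ when the sources are only uncorrelated. We show that, for every measurement matrix, two power profiles with the same measurement covariance can be realized by uncorrelated sources of crest factor at most $\sqrt2$ that produce *identical* measurements. Over all matrices and detectors, any fixed bound above $1$ on the crest factor gains at most $\mathcal O(M)$ sources over covariance-based detection, while at crest factor $1$ the gain is infinite. Consequently, for each fixed bound above $1$, the largest detectable support has size $(1+o(1))D$ if and only if the source powers may vary by a factor of $2$. For a smaller factor $\rho$, its size is $D\left(\log_2\frac1{\rho-1}+\mathcal O(1)\right)$ for large $M$.

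***Index Terms***— Joint Support Recovery, Identifiability, Khatri-Rao Product, Crest Factor, Bounded Orthonormal Systems.

## 1. INTRODUCTION

Let $\mathbf x[0],\dots,\mathbf x[L-1]\in\mathbb R^N$ be random vectors with a common support $\mathcal S$, observed through a known matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$:

$$\mathbf y[l]=\mathbf A\mathbf x[l]+\mathbf w[l].\tag{1}$$

Koochakzadeh and Pal [1] showed that if the sources are uncorrelated and bounded, then thresholding a least squares estimate of their powers finds $\mathcal S$ with error probability exponentially small in $L$. Their detector needs neither equal powers nor the size of $\mathcal S$. It does need the Khatri-Rao product to satisfy

$$\operatorname{rank}(\mathbf A\odot\mathbf A)=N,\tag{2}$$

which forces $N\le D:=M(M+1)/2$.

Boundedness enters [1] only through a concentration inequality, but it is also prior information. It excludes Gaussian sources, for which the covariance determines the law of the data. If bounded sources are independent, two sensors identify supports of any size (see Section 3). This raises a question: *for bounded uncorrelated sources, is $D$ a limit of the problem, or only of detectors that use the covariance?*

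The answer depends on the allowed crest factor $\gamma$ (peak amplitude over root mean square amplitude) and the allowed ratio $\rho$ between active powers.

- For $\gamma\ge\sqrt2$ and every $\mathbf A$, the support can be detected exactly when the covariance determines it. If also $\rho\ge2$, then (2) is necessary for any detector that handles all supports.
- For any fixed $\gamma>1$, information beyond the covariance adds only $\mathcal O(M)$ to the largest detectable support size. This order is attained when $\gamma$ is near $1$ and $\rho\geq 2$. At $\gamma=1$ there is no limit.
- For fixed $\gamma>1$, the limit $D$ can be exceeded by a constant factor, as $M\to\infty$, exactly when $\rho<2$.

## 2. SIGNAL MODEL

All quantities are real, and the pairs $(\mathbf x[l],\mathbf w[l])$ are i.i.d. We omit $l$ when possible. Fix $\gamma\ge1$ and $1\le\rho<\infty$. A model is *admissible* if the following hold.

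**(A1)** $\mathbb E(\mathbf x\mathbf x^T)=\mathbf P=\operatorname{diag}(\mathbf p)$, and the support is $\mathcal S=\{i:p_i>0\}$.

**(A2)** $\mathbb E(\mathbf x\mathbf w^T)=\mathbf 0$.

**(A3)** $\mathbb E(\mathbf w\mathbf w^T)=\sigma^2\mathbf I$ with $\sigma\ge0$ known, and $\|\mathbf w\|_2\le C_w$, where $C_w\ge\sigma\sqrt M$.

**(A4)** For $i\in\mathcal S$, we have $1\le p_i\le\rho$ and $|x_i|\le\gamma\sqrt{p_i}$.

These are the statistical assumptions of [1], with the minimum power normalized to $1$ and the bound on $\|\mathbf x\|_2$ refined to a bound on each source. The refinement shrinks the class of models, so it strengthens every impossibility result below. We do not assume (2).

Call $\mathbf A$ *$K$-detectable* if admissible models with different supports of size at most $K$ always give different laws of $\mathbf y$. Call it *$K$-separating* if they always give different matrices

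$$\mathbf R:=\mathbb E(\mathbf y\mathbf y^T)=\mathbf A\mathbf P\mathbf A^T+\sigma^2\mathbf I.$$

Let $K^*(M,\rho,\gamma)$ be the supremum of all $K$ for which some matrix with $M$ rows and $N\ge K$ columns is $K$-detectable. Define $K_{\rm cov}(M,\rho)$ in the same way for $K$-separating matrices. Clearly $K_{\rm cov}\le K^*$. By deleting columns, we may take $N=K$ in both definitions.

**Remark 1.** *If $\mathbf A$ is not $K$-detectable, every detector has worst-case error probability at least $1/2$ for every $L$. If it is, the laws belonging to different supports form disjoint, weakly compact sets of measures on a ball. Finitely many moments then separate these sets by a positive margin, and Hoeffding's inequality gives a detector whose worst-case error is exponentially small in $L$.*

**Remark 2.** *A crest factor near $1$ means a nearly binary source. For $i\in\mathcal S$, let $s_i\in\{\pm1\}$ be the sign of $x_i$. Since $p_i\le\gamma\sqrt{p_i}\,\mathbb E|x_i|$,*

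$$\mathbb E\left(x_i/\sqrt{p_i}-s_i\right)^2\le2-2/\gamma\le2(\gamma-1).\tag{3}$$

## 3. REVIEW OF IDENTIFIABILITY RESULTS FOR SUPPORTS OF SIZE $K>M$

1. *Covariance-Based Recovery:* Supports of size of order $M^2$ can be recovered from the covariance [2], and finite-sample guarantees are known for Gaussian sources [3, 4]. Covariance identifiability for random matrices is analyzed in [5]. Limits obtained in these settings do not apply to an arbitrary detector facing bounded sources. The sample complexity results of [6] use a new matrix for each snapshot.

2. *Non-Gaussian Sources:* Suppose there is no noise, the sources are independent, centered and non-Gaussian, and no two columns are parallel. Then the law of $\mathbf y$ determines the support for every $N$ [7, 8]. See [9] for recent extensions and [10] for finite alphabets. In the other direction, [11, Sec. 4.2] exhibits a particular pair of dictionaries for which dependent bounded sources give the same law.

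3. *Bounded Realization of Gram Matrices:* Building on Ball and Prodromou [12], Liehr, Taylor and Yu [13] solved a problem of Olevskii by showing that every positive semidefinite contraction is the Gram matrix of functions bounded by $1$. Gaussian laws with smooth log-concave cutoffs are used for Gram matrix realization in [14]. Lemmas 1 and 2 below are the forms of these tools that we need. We include proofs for completeness and claim no novelty for them.

4. *Overloading Under Power Control:* Errorless overloaded codes with uncertain user amplitudes have been studied for CDMA [15]. Lemma 3 treats the analogous problem for powers, and its binary weights are the classical coin-weighing device.

To our knowledge, no earlier converse covers all matrices and all detectors for uncorrelated sources of constant crest factor. Sources drawn uniformly from an ellipsoid can imitate the Gaussian ambiguity, but their crest factor grows with the number of sources.

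## 4. BOUNDED SOURCES WITH IDENTICAL MEASUREMENTS

We begin with the two realization lemmas. A random vector $\mathbf z$ is *symmetric* if $-\mathbf z$ has the same law.

**Lemma 1** ([13]). *If $\mathbf 0\preceq\mathbf G\preceq\mathbf I_n$, there is a symmetric random vector $\mathbf z\in[-1,1]^n$ with $\mathbb E(\mathbf z\mathbf z^T)=\mathbf G$.*

*Proof.* The matrix $\mathbf G$ is a convex combination of orthogonal projections, so assume that it projects onto a subspace $E$. By the separation theorem, it suffices to find, for each symmetric operator $\mathbf W$ on $E$, a point $\mathbf z\in E\cap[-1,1]^n$ with $\mathbf z^T\mathbf W\mathbf z\ge\operatorname{tr}\mathbf W$. A random sign then gives symmetry.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf W$, let $E_k$ be the span of the first $k$ eigenvectors, and put

$$\mathcal C_k=\{\mathbf z\in E_k\cap[-1,1]^n:\|\mathbf z\|_2^2\le k\}.$$

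Every extreme point of $\mathcal C_k$ has $\|\mathbf z\|_2^2=k$. Otherwise fewer than $k$ coordinates equal $\pm1$, and $\mathbf z$ can move both ways along a nonzero vector of $E_k$ that vanishes on them.

Start from $\mathbf z_0=\mathbf 0$. Let $\mathbf z_k$ be an extreme point of $\mathcal C_k$ maximizing $\mathbf z^T\mathbf W\mathbf z-\lambda_k\|\mathbf z\|_2^2$, which is convex on $E_k$. Comparison with $\mathbf z_{k-1}\in\mathcal C_k$ gives $\mathbf z_k^T\mathbf W\mathbf z_k\ge\mathbf z_{k-1}^T\mathbf W\mathbf z_{k-1}+\lambda_k$. Now take $k=\dim E$. □

**Lemma 2.** *Let $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^m$ be nonzero, with $\sum_i\mathbf u_i\mathbf u_i^T\preceq\mathbf I$. Put $h_i=\|\mathbf u_i\|_2^2$ and $t_i=\sqrt{2h_i\log(4/h_i)}$. There is a symmetric random vector $\mathbf g$ with $\mathbb E(\mathbf g\mathbf g^T)=\mathbf I$ and $|\mathbf u_i^T\mathbf g|\le7t_i$ for all $i$.*

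*Proof.* We first find a symmetric $\mathbf g$ with

$$\tfrac12\mathbf I\preceq\mathbb E(\mathbf g\mathbf g^T)\preceq\mathbf I,\qquad|\mathbf u_i^T\mathbf g|\le2t_i.\tag{4}$$

Let $f_i(s)$ equal $1$ for $|s|\le t_i$, equal $\cos^2\frac{\pi(|s|-t_i)}{2t_i}$ for $t_i\le|s|\le2t_i$, and vanish elsewhere. This function is even and log-concave, and its derivative is Lipschitz. Give $\mathbf g$ the density

$$e^{-V(\mathbf g)}\propto e^{-\|\mathbf g\|_2^2/2}\prod_if_i(\mathbf u_i^T\mathbf g).$$

Marginals of log-concave functions are log-concave [16]. For a unit vector $\mathbf e$, the density of $\mathbf e^T\mathbf g$ is therefore the standard normal density times a function that is nonincreasing in $|s|$. Hence $\mathbb E(\mathbf e^T\mathbf g)^2\le1$.

Similarly, the density of $\mathbf u_i^T\mathbf g$ is the density of $Z_i\sim\mathcal N(0,h_i)$, times $f_i$, times a function nonincreasing in $|s|$. Put $\varphi_i=-\log f_i$. The product $f_i\varphi_i''$ equals $\pi^2/(2t_i^2)$ for $t_i<|s|<2t_i$ and vanishes for $|s|<t_i$. Since $\mathbb P(|Z_i|>t_i)\le e^{-t_i^2/(2h_i)}=h_i/4$,

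$$\mathbb E\,\varphi_i''(\mathbf u_i^T\mathbf g)\le\frac{\pi^2}{2t_i^2}\,\frac{\mathbb P(|Z_i|>t_i)}{\mathbb P(|Z_i|\le t_i)}\le\frac{\pi^2}{12\log4}<1.$$

Thus $\mathbb E\,\partial_{\mathbf e}^2V\le1+\sum_i(\mathbf u_i^T\mathbf e)^2\le2$. The density has a Lipschitz gradient, and its derivatives have Gaussian decay, so integration by parts gives

$$\mathbb E\left((\mathbf e^T\mathbf g)\,\partial_{\mathbf e}V\right)=1,\qquad\mathbb E(\partial_{\mathbf e}V)^2=\mathbb E\,\partial_{\mathbf e}^2V.$$

The Cauchy-Schwarz inequality yields $\mathbb E(\mathbf e^T\mathbf g)^2\ge1/2$, which proves (4).

We now correct the covariance. Put $\boldsymbol\Sigma_0=\mathbf I$. Given $\mathbf 0\preceq\boldsymbol\Sigma_k\preceq2^{-k}\mathbf I$, apply (4) to the nonzero vectors among $(2^k\boldsymbol\Sigma_k)^{1/2}\mathbf u_i$. They satisfy the hypothesis and are no longer than the $\mathbf u_i$, and $t_i$ increases with $h_i$. Multiplying the resulting vector by $\boldsymbol\Sigma_k^{1/2}$ gives $\mathbf g_k$ with

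$$\tfrac12\boldsymbol\Sigma_k\preceq\mathbb E(\mathbf g_k\mathbf g_k^T)\preceq\boldsymbol\Sigma_k,\qquad|\mathbf u_i^T\mathbf g_k|\le2^{1-k/2}t_i.$$

Put $\boldsymbol\Sigma_{k+1}=\boldsymbol\Sigma_k-\mathbb E(\mathbf g_k\mathbf g_k^T)$ and continue. With the $\mathbf g_k$ independent, their sum converges in mean square and has covariance $\mathbf I$. Finally, $\sum_{k\ge0}2^{1-k/2}<7$. □

Define $\omega(\ell)=10\sqrt{\ell\log(8/\ell)}$, with $\omega(0)=0$. This function increases on $[0,1]$, and $\omega(1)<15$. We can now turn equality of covariances into equality of measurements.

**Theorem 1.** *Let $\mathbf A$ be any matrix, and let $\mathbf P,\mathbf Q$ be nonnegative diagonal matrices with $\mathbf A\mathbf P\mathbf A^T=\mathbf A\mathbf Q\mathbf A^T=:\mathbf R_0$. There are centered random vectors $\mathbf x,\mathbf x'$ with*

$$\mathbb E(\mathbf x\mathbf x^T)=\mathbf P,\qquad\mathbb E(\mathbf x'\mathbf x'^T)=\mathbf Q,\qquad\mathbf A\mathbf x=\mathbf A\mathbf x'\ \text{almost surely}.$$

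*They can be chosen to satisfy either one of the following, for all $i$:*

*(i) $|x_i|\le\sqrt{2p_i}$ and $|x_i'|\le\sqrt{2q_i}$.*

*(ii) $|x_i|\le(1+\omega(\ell_i))\sqrt{p_i}$ and $|x_i'|\le(1+\omega(\ell_i'))\sqrt{q_i}$, where $\ell_i=p_i\mathbf a_i^T\mathbf R_0^\dagger\mathbf a_i$ and $\ell_i'=q_i\mathbf a_i^T\mathbf R_0^\dagger\mathbf a_i$ lie in $[0,1]$.*

*Proof.* Let $m=\operatorname{rank}\mathbf R_0$. Choose $\mathbf T\in\mathbb R^{m\times M}$ with $\mathbf T^T\mathbf T=\mathbf R_0^\dagger$, and put $\mathbf U=\mathbf T\mathbf A\mathbf P^{1/2}$ and $\mathbf V=\mathbf T\mathbf A\mathbf Q^{1/2}$. Then $\mathbf U\mathbf U^T=\mathbf V\mathbf V^T=\mathbf I_m$.

The columns of $\mathbf A\mathbf P^{1/2}$ and $\mathbf A\mathbf Q^{1/2}$ lie in the range of $\mathbf R_0$, where $\mathbf T$ is injective. It therefore suffices to construct suitably bounded $\boldsymbol\xi,\boldsymbol\xi'$ with identity covariances and $\mathbf U\boldsymbol\xi=\mathbf V\boldsymbol\xi'$, and to set $\mathbf x=\mathbf P^{1/2}\boldsymbol\xi$ and $\mathbf x'=\mathbf Q^{1/2}\boldsymbol\xi'$.

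For (i), note that $\|\mathbf U^T\mathbf V\|\le1$, so Lemma 1 applies to

$$\mathbf G=\frac12\begin{bmatrix}\mathbf I&\mathbf U^T\mathbf V\\\mathbf V^T\mathbf U&\mathbf I\end{bmatrix}.$$

Put $(\boldsymbol\xi,\boldsymbol\xi')=\sqrt2\,\mathbf z$. Both halves have identity covariance, and

$$\mathbb E\|\mathbf U\boldsymbol\xi-\mathbf V\boldsymbol\xi'\|_2^2=2m-2\operatorname{tr}(\mathbf U\mathbf U^T\mathbf V\mathbf V^T)=0.$$

For (ii), the columns $\mathbf u_i$ and $\mathbf v_i$ have squared norms $\ell_i$ and $\ell_i'$. Apply Lemma 2 to the nonzero columns of $[\mathbf U,\mathbf V]/\sqrt2$. Since $7\sqrt2<10$, we obtain $\mathbf g$ with identity covariance, $|\mathbf u_i^T\mathbf g|\le\omega(\ell_i)$ and $|\mathbf v_i^T\mathbf g|\le\omega(\ell_i')$.

Independently, take $\mathbf z,\mathbf z'$ from Lemma 1 with covariances $\mathbf I-\mathbf U^T\mathbf U$ and $\mathbf I-\mathbf V^T\mathbf V$. Then $\mathbf U\mathbf z=\mathbf V\mathbf z'=\mathbf 0$ almost surely. The vectors

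$$\boldsymbol\xi=\mathbf U^T\mathbf g+\mathbf z,\qquad\boldsymbol\xi'=\mathbf V^T\mathbf g+\mathbf z'$$

have identity covariances, obey the required bounds, and satisfy $\mathbf U\boldsymbol\xi=\mathbf g=\mathbf V\boldsymbol\xi'$. □

Let $\hat{\mathbf R}$ be the sample covariance $\frac1L\sum_l\mathbf y[l]\mathbf y[l]^T$. Let the detector $\psi$ return the support of a minimizer of $\|\hat{\mathbf R}-\sigma^2\mathbf I-\mathbf A\mathbf P\mathbf A^T\|_{\max}$ over admissible $\mathbf p$ with at most $K$ nonzero entries. Let $\Delta$ be the minimum of $\|\mathbf A(\mathbf P-\mathbf Q)\mathbf A^T\|_{\max}$ over pairs of such vectors with different supports. This minimum is attained, so $\Delta>0$ exactly when $\mathbf A$ is $K$-separating. Put $C_y=\|\mathbf A\|\gamma\sqrt{\rho K}+C_w$.

**Theorem 2.** *Let $\gamma\ge\sqrt2$. For every $\mathbf A$, $\rho$ and $K$:*

*(a) If $\Delta>0$, the error probability of $\psi$ is at most $2D\exp\left(-L\Delta^2/(8C_y^4)\right)$.*

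*(b) If $\Delta=0$, every detector has worst-case error probability at least $1/2$ for every $L$.*

*When $\rho\ge2$ and $K=N$, we have $\Delta>0$ if and only if (2) holds.*

*Proof.* The detector is correct when $\|\hat{\mathbf R}-\mathbf R\|_{\max}<\Delta/2$. Hoeffding's inequality for the $D$ products $y_jy_k\in[-C_y^2,C_y^2]$ gives (a).

For (b), apply Theorem 1(i) to a minimizing pair. Add to both models the same independent noise, with i.i.d. entries $\pm\sigma$. The two models are admissible and have the same law of $\mathbf y$.

Condition (2) clearly implies $\Delta>0$. If it fails, choose a null vector $\mathbf v$ of $\mathbf A\odot\mathbf A$ and an index $i$ with $v_i=\|\mathbf v\|_\infty=1$. Put $p_i=0$, $q_i=1$, and

$$p_j=1+\max(-v_j,0),\qquad q_j=1+\max(v_j,0)\qquad(j\ne i).\tag{5}$$

Then $\mathbf q-\mathbf p=\mathbf v$, the supports differ, and all active powers lie in $[1,2]$. □

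## 5. THE LARGEST DETECTABLE SUPPORT

We now optimize over $\mathbf A$ and allow every crest factor. The first lemma describes what the covariance can do. Put $b_\rho=\log_2\frac{\rho}{\rho-1}$, and let $\mathbf e_j$ denote the coordinate vectors.

**Lemma 3.** *If $\rho\ge2$, then $K_{\rm cov}=D$. If $1<\rho<2$, then*

$$\lfloor b_\rho\rfloor D\le K_{\rm cov}\le(b_\rho+1)D\qquad\text{and}\qquad\liminf_{M\to\infty}K_{\rm cov}/D>1.$$

*Proof.* The $D$ columns $\mathbf e_j$ and $\mathbf e_j+\mathbf e_k$ ($j<k$) satisfy (2). Together with (5), this settles $\rho\ge2$. Now let $1<\rho<2$.

*Lower bound.* Put $n=\lfloor b_\rho\rfloor$. Replace each of these columns $\mathbf a$ by the $n$ columns $2^{t/2}\mathbf a$, for $0\le t<n$. For each group, the covariance determines $\sum_t2^tp_t$. This number lies in $[s,\rho s]$, where the binary digits of the integer $s$ mark the active sources. For $s\le2^n-2$ we have $(\rho-1)s\le2-\rho<1$. The intervals are therefore disjoint, and $s$ is determined.

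*Upper bound.* Let $\mathbf A$ be $N$-separating. Let $\boldsymbol\Phi$ consist of a maximal set of $r\le D$ independent rows of $\mathbf A\odot\mathbf A$. The images under $\boldsymbol\Phi$ of the $2^N$ boxes $[1,\rho]^{\mathcal S}\times\{0\}^{\mathcal S^c}$ are disjoint and lie in $\boldsymbol\Phi[0,\rho]^N$.

By the zonotope volume formula [17], the image of a cube of side $c$ on the coordinates $\mathcal S$ has volume $c^r\sum_{\mathcal B\subseteq\mathcal S,\,|\mathcal B|=r}|\det\boldsymbol\Phi_{\mathcal B}|$. Each $\mathcal B$ lies in $2^{N-r}$ supports. Comparing volumes gives $2^{N-r}(\rho-1)^r\le\rho^r$, so $N\le(b_\rho+1)r$.

*Strict gain.* Put $\theta=(\rho-1)^{-1/2}>1$, and fix $m$ such that $k=\binom m2$ satisfies $\theta^k>\rho$. By [18], there are $(1-o(1))\binom M2/k$ blocks of $m$ sensors, any two sharing at most one sensor.

For each block use $k+1$ columns. Column $0$ is the indicator vector of the block. For $1\le t\le k$, column $t$ is $\theta^{t/2}(\mathbf e_j+\mathbf e_{j'})$, where $\{j,j'\}$ is the $t$-th pair in the block. Then $R_{jj'}=p_0+\theta^tp_t$.

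Suppose admissible $\mathbf p,\mathbf q$ give the same covariance, and put $\mathbf v=\mathbf q-\mathbf p$. Within a block, $v_t=-\theta^{-t}v_0$. Moreover, $|v_t|\le\rho-1$ where the supports agree, and $1\le|v_t|\le\rho$ where they differ. If they differ anywhere in the block, then $1\le|v_0|\le\rho$. The least $t$ with $\theta^t>|v_0|$ then satisfies

$$\rho-1<\theta^{-1}\le|v_t|<1,$$

which is impossible. Hence $K_{\rm cov}\ge(1+1/k-o(1))D$. □

To use Theorem 1(ii) with an arbitrary matrix, we must make most of the numbers $\ell_i$ small. We do so by keeping a small set of sources active under both hypotheses. The set is chosen by the standard maximum-volume argument (see [19]).

**Lemma 4.** *If $M<h<N$, there is a set $\mathcal H$ of $h$ columns such that*

$$\mathbf a_i\mathbf a_i^T\preceq\frac{M}{h-M}\,\mathbf A_{\mathcal H}\mathbf A_{\mathcal H}^T\qquad\text{for all }i\notin\mathcal H.$$

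*Proof.* Work in the range of $\mathbf A$, and let $\mathcal H$ maximize $\det(\mathbf A_{\mathcal H}\mathbf A_{\mathcal H}^T)$. Fix $i\notin\mathcal H$. Put $\mathbf F=\mathbf A_{\mathcal H}\mathbf A_{\mathcal H}^T+\mathbf a_i\mathbf a_i^T$ and $\tau_j=\mathbf a_j^T\mathbf F^{-1}\mathbf a_j$ for $j\in\mathcal H\cup\{i\}$.

Removing column $j$ multiplies $\det\mathbf F$ by $1-\tau_j$, so $\tau_i$ is the smallest of these numbers. Their sum is at most $M$, hence $\tau_i\le M/(h+1)$. Finally,

$$\mathbf a_i^T(\mathbf A_{\mathcal H}\mathbf A_{\mathcal H}^T)^{-1}\mathbf a_i=\frac{\tau_i}{1-\tau_i}\le\frac M{h-M}.\qquad\square$$

The last lemma shows that nearly binary sources do carry information beyond the covariance, even when they are dependent.

**Lemma 5.** *Let $n\ge1$ be an integer, and let $\gamma=1+\varepsilon$ with $0\le\varepsilon\le(50\rho)^{-2n}$. Then $K^*\ge D+(n-1)M$.*

*Proof.* Put $\theta=1/(9\sqrt\rho)$. Use the $D-M$ columns $\mathbf e_j+\mathbf e_k$ ($j<k$) and the $nM$ columns $G\theta^t\mathbf e_j$ ($0\le t<n$), where $G$ is large. Suppose two admissible models give the same law, and couple them so that $\mathbf y=\mathbf y'$. The powers in the first group are the off-diagonal entries of $\mathbf R$, so the supports agree there.

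Fix a sensor, and call its sources in the second group $x_0,\dots,x_{n-1}$. In this proof, $\|\cdot\|$ denotes the root mean square. Define

$$r_t=\sum_{u\ge t}\theta^{u-t}(x_u-x_u'),\qquad\beta_t=\|r_t\|+2\sqrt{2\rho\varepsilon}.$$

All other contributions to this sensor are bounded, so $\|r_0\|=\mathcal O(1/G)$ uniformly over admissible models. We can thus fix $G$ so that $\beta_0<\frac12(50\rho)^{1-n}$. By induction, it suffices to show that if $\beta_t<1/2$, then source $t$ is active in both models or in neither, and $\beta_{t+1}\le50\rho\beta_t$.

Put $d=\sqrt{p_t}$, let $s\in\{\pm1\}$ be the sign of $x_t$, and let $\tau=\sum_{u>t}\theta^{u-t}x_u$. Since $\gamma\le2$, we have $|\tau|\le1/4$. Define the primed quantities likewise. By (3), the variable

$$e=(ds+\tau)-(d's'+\tau')$$

satisfies $\|e\|\le\beta_t$. If exactly one of $d,d'$ is zero, then $|e|\ge1/2$ always, a contradiction. If both are zero, then $x_t=x_t'$.

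Suppose both are positive. Whenever $s\ne s'$ we have $|e|\ge3/2$, so $\|s-s'\|\le\frac43\beta_t$. Next, $\mathbb E(x_t\tau)=0$ and (3) give $|\mathbb E(s\tau)|\le\sqrt{2\varepsilon}/4\le\beta_t/8$, and likewise for $s'\tau'$. Since $|ds+\tau|=d+s\tau$, comparing mean absolute values gives $|d-d'|\le\frac54\beta_t$. Therefore

$$\|x_t-x_t'\|\le2\sqrt{2\rho\varepsilon}+|d-d'|+\sqrt\rho\,\|s-s'\|\le4\sqrt\rho\,\beta_t.$$

In both remaining cases, $r_{t+1}=(r_t-x_t+x_t')/\theta$ gives

$$\beta_{t+1}\le9\sqrt\rho\,(1+4\sqrt\rho)\beta_t+\beta_t\le50\rho\beta_t.\qquad\square$$

The main result follows.

**Theorem 3.** *Let $1<\rho<\infty$. There is an absolute constant $C$ such that, for every $M$:*

*(a) If $\gamma\ge\sqrt2$, then $K^*=K_{\rm cov}$. In particular, $K^*=D$ when $\rho\ge2$.*

*(b) If $1<\gamma<\sqrt2$ and $\varepsilon=\gamma-1$, then*

$$K_{\rm cov}\le K^*\le K_{\rm cov}+CM\varepsilon^{-4}\log(1/\varepsilon).$$

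*(c) If $\gamma=1$, then $K^*=\infty$.*

*Consequently, for every fixed $\gamma>1$, we have $K^*/D\to1$ as $M\to\infty$ if and only if $\rho\ge2$. For $\rho<2$,*

$$\lfloor b_\rho\rfloor\le K^*/D\le b_\rho+1+\mathcal O_\gamma(1/M).$$

*Proof.* Part (a) follows from Theorem 2 and Lemma 3. Part (c) is Lemma 5 with $n$ arbitrary.

For (b) we may assume $\rho\le2$, since raising $\rho$ beyond $2$ leaves $K_{\rm cov}$ unchanged and cannot increase $K^*$. Define $\ell_0\in(0,1)$ by $\omega(\ell_0)=\varepsilon$, and put

$$\eta=\frac\varepsilon{16},\qquad h=M+\left\lceil\frac{2M}{\eta^2\ell_0}\right\rceil.$$

Since $\ell_0$ is of order $\varepsilon^2/\log(1/\varepsilon)$, we have $h\le CM\varepsilon^{-4}\log(1/\varepsilon)$.

Let $\mathbf A$ have $N>K_{\rm cov}+h$ columns, and take $\mathcal H$ from Lemma 4. More than $K_{\rm cov}$ columns lie outside $\mathcal H$. They therefore carry admissible power vectors $\mathbf p,\mathbf q$ with different supports and the same covariance. Extend both by $p_j=q_j=\eta^2$ for $j\in\mathcal H$.

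The common covariance now satisfies $\mathbf R_0\succeq\eta^2\mathbf A_{\mathcal H}\mathbf A_{\mathcal H}^T$. Lemma 4 then gives

$$\max(\ell_i,\ell_i')\le\frac{2M}{\eta^2(h-M)}\le\ell_0\qquad(i\notin\mathcal H).$$

Take $\mathbf x,\mathbf x'$ from Theorem 1(ii). Outside $\mathcal H$, their crest factors are at most $1+\omega(\ell_0)=\gamma$. On $\mathcal H$, their amplitudes are at most $16\eta=\varepsilon$.

For each $j\in\mathcal H$, add the same variable $\sqrt{1-\eta^2}\,s_j$ to $x_j$ and $x_j'$, where the $s_j$ are independent random signs. These sources now have power $1$ and amplitude at most $1+\varepsilon$. All sources remain uncorrelated, and still $\mathbf A\mathbf x=\mathbf A\mathbf x'$. After adding common independent noise, we have two admissible models with different supports and the same law. Thus $\mathbf A$ is not $N$-detectable, which proves (b).

The final statements follow from (a), (b) and Lemma 3. □

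**Remark 3.** *Approximate knowledge of the shape of each source distribution does not help either. Let $\nu$ be any bounded symmetric law of variance $1$, such as a uniform law or a pulse-amplitude constellation. Multiply both source vectors in the proof of (b) by one independent variable with law $\nu$. The sources remain bounded and uncorrelated, and the measurements remain identical. By (3), every normalized active source is now within quadratic Wasserstein distance $\sqrt{2\varepsilon}$ of $\nu$.*

## 6. EXAMPLES

We illustrate the results with three calculations.

*Seven sensors.* The experiments in [1] use $M=7$ and uniform sources, whose crest factor is $\sqrt3$. With this peak bound and $\rho\ge2$, Theorem 3 gives $K^*=28$. No matrix and no detector can handle 29 sources, however many snapshots are available. If power control achieves $\rho=8/7$, then $84\le K^*\le112$.

*Tight frames.* Let $\mathbf A$ have unit columns, with $\mathbf A\mathbf A^T=(N/M)\mathbf I$ and $N>D$. For the pair (5), we have $\mathbf R_0\succeq(N/M)\mathbf I$, so $\ell_i,\ell_i'\le2M/N<4/M$. By Theorem 1(ii), two supports are already indistinguishable at $\rho=2$ and $\gamma=1+\mathcal O(\sqrt{\log M/M})$.

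*The constant $\sqrt2$.* Let $\sigma=0$, $\rho=1$, and

$$\mathbf A=\left[\mathbf e_1,\ \mathbf e_2,\ \frac{\mathbf e_1+\mathbf e_2}{\sqrt2},\ \frac{\mathbf e_1-\mathbf e_2}{\sqrt2}\right].$$

The only two supports with equal covariance are $\{1,2\}$ and $\{3,4\}$. A law of $\mathbf y$ shared by both has $\mathbb E\|\mathbf y\|_2^2=2$ and lies in a regular octagon of circumradius $\gamma/\cos(\pi/8)$. This forces $\gamma\ge\sqrt2\cos(\pi/8)>1.306$. Hence the constant $\sqrt2$ in Theorems 1(i) and 2 cannot be lowered below $1.306$.

## 7. CONCLUSION

For bounded uncorrelated sources, the quadratic limit on the support size applies to every detector. A crest factor of $\sqrt2$ suffices to turn every covariance ambiguity into identical measurements, and any fixed crest factor above $1$ leaves room for only $\mathcal O(M)$ additional sources. A constant-factor gain over $M(M+1)/2$ is then possible exactly when the ratio between active powers is bounded below $2$.

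Three quantitative gaps remain. The best constant in Theorem 2 lies between $1.306$ and $\sqrt2$. For $\rho\ge2$, the coefficient of the $\mathcal O(M)$ term grows at least like $\log(1/\varepsilon)$ and at most like $\varepsilon^{-4}\log(1/\varepsilon)$. For $\rho<2$, our bounds on $K_{\rm cov}/D$ differ by less than $2$ but do not coincide.
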